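\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Bin}{Bin}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bfseries Regret Bounds for Labeling Designs in\\[3pt] Cluster-Robust Prediction-Powered Inference\par}
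\vspace{1.2em}
\begin{minipage}{0.92\textwidth}
\small\textbf{Abstract.} A fixed labeling budget can be spread over all clusters or concentrated in a few. Cluster-Robust PPI++ settles this choice with six second moments. We ask how much better it can be made when the estimand is a mean and dependence within clusters is arbitrary. The \emph{regret} of a design is its semiparametric efficiency bound divided by that of the best design in the Cluster-Robust PPI++ family with the same budget. Let \(\Delta_0\) and \(\Delta_1\) be the relative excess variances of Cluster-Robust PPI++ under independent and whole-cluster labeling. As clusters grow with the moments fixed, the better of these designs has worst-case regret \(1+\min\{\Delta_0,\Delta_1\}\). We prove that the best possible is \(1+\Theta(\min\{\Delta_0,\log(1+\Delta_1)\})\). One term can thus be replaced by its logarithm, and the other cannot be improved. The logarithm is achieved by giving the clusters' labeling probabilities a Pareto tail. The lower bound uses real-valued outcomes. It holds even for procedures that know the six moments, see a pilot of any fixed size, and label each cluster adaptively but separately. With no knowledge of the moments or cluster sizes, and a labeled fraction \(\mu\), the minimax regret within the family is exactly \(1+\log(1/\mu)\), and only one design attains it.\par
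\vspace{0.5em}
\textbf{Keywords:} prediction-powered inference, partially labeled clusters, labeling design, minimax regret, semiparametric efficiency
\end{minipage}
\end{center}

\section{Introduction}

Human annotation is often the largest expense in a study of text, images or video. It is also hard to revise. An estimator can be replaced when a better prediction model appears, but labels spent on the wrong units cannot be moved.

Prediction-powered inference (PPI) stretches a labeling budget by using model predictions as control variates \citep{ppi,ppipp}. \citet{bh} extend PPI++ to independent clusters with arbitrary internal dependence. In their designs, each cluster draws a labeling probability, and its units are labeled independently with that probability. They express the variance of their estimator, Cluster-Robust PPI++, through six moments of the outcomes and predictions, and they propose estimating these moments from a pilot in order to choose a design.

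Their formula is always minimized by one of two extreme designs: labeling units independently, or labeling whole clusters. But it describes one linear estimator. Under arbitrary dependence, a moderate share of a cluster's labels may reveal the rest while a smaller share reveals little. Second moments do not show where such a threshold lies. A design chosen from the formula may therefore be poor for an analyst who later models the dependence well.

We determine the size of this loss and how much of it can be avoided. We call the ratio of a design's efficiency bound to that of the best design of \citet{bh} its \emph{regret}. Write \(1+\Delta_0\) and \(1+\Delta_1\) for the variances of Cluster-Robust PPI++ under the two extreme designs, relative to labeling everything. In the limit of large clusters with given moments, the better extreme design has worst-case regret \(1+\min\{\Delta_0,\Delta_1\}\), even if it is analyzed efficiently. In the same limit, the minimax regret lies between \(1+M/36\) and \(1+2M\), where
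\[
M=\min\{\Delta_0,\ \log(1+\Delta_1)\}.
\]
We also find the leading constant when \(\Delta_1\to\infty\), one of the two terms dominates, and the budget is a whole number of labels per cluster. The upper bound uses an explicit design that mixes unlabeled, partially labeled and fully labeled clusters. The lower bound allows a pilot study and active labeling within clusters, though not adaptation across the clusters of the main study.

For a given missingness design, the efficiency bound is due to \citet{rrz}, and \citet{berrett} and \citet{xu} construct estimators that attain or approximate it. These results do not choose the design. The closest optimality result in PPI is that of \citet{multippi}. They show that a linear estimator with an optimized fixed allocation has minimax \emph{variance} when the covariance matrix is known. We give the analogue for clusters, and then show that such an allocation can be far from minimax in \emph{regret}. Regret is a standard design criterion \citep{dette}. For clustered data it has been used to guard against an unknown intraclass correlation \citep{wu}. In our problem that correlation is known, and the rest of the distribution is not.

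Several of our tools come from elsewhere. The Pareto tail is the equal-revenue distribution of pricing theory, where ratios of the form \(1+\log\) are familiar \citep{eren}. Sampling at many depths is used in unbiased simulation \citep{rhee}. Two recent preprints on repeated measurements use allocations over many scales \citep{replication} and show that a fixed schedule must pay for each possible scale \citep{feedback}. Our hard distributions use the secret sharing scheme of \citet{shamir} and a one-time pad.

\section{Methods}

Section~\ref{sec:ppi} restates the variance of Cluster-Robust PPI++, and Section~\ref{sec:regret} defines labeling procedures and their regret. Section~\ref{sec:variance} treats the worst-case variance. Sections~\ref{sec:nopilot} and~\ref{sec:moments} contain the main results, on regret without and with knowledge of the six moments. Section~\ref{sec:est} describes estimators for the new designs. Proofs are in the appendix.

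\subsection{The variance of Cluster-Robust PPI++}\label{sec:ppi}

There are \(G\) i.i.d.\ clusters with distribution \(P\). A generic cluster is \(C=(X,Y)\). Here \(X=(m,X_1,\dots,X_m)\) holds the cluster size and the Euclidean predictors and is always observed, and \(Y=(Y_1,\dots,Y_m)\) holds the outcomes. The prediction model \(f\) is fixed. As in \citet{bh}, the variables \(m\), \(\sum_i|Y_i|\) and \(\sum_i|f(X_i)|\) have finite second moments.

Let \(\kappa=\E[m]\). The estimand is \(\theta^\star=\E[\sum_iY_i]/\kappa\), and \(\theta^f=\E[\sum_if(X_i)]/\kappa\). Put \(T=\sum_i(Y_i-\theta^\star)\) and scale the outcomes so that \(\E[T^2]=1\). We multiply all asymptotic variances by \(\kappa^2G\), so that labeling every unit gives variance \(1\).

With \(D_i=(Y_i-\theta^\star,\,f(X_i)-\theta^f)^\top\), the six moments of \citet{bh} are equivalent to the two matrices
\[
\Sigma_0=\E\Big[\sum_iD_iD_i^\top\Big],\qquad \Sigma_1=\E\Big[\sum_{i,j}D_iD_j^\top\Big],
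\]
which we assume are positive definite. Let \(\Sigma_\eta=(1-\eta)\Sigma_0+\eta\Sigma_1\) and \(s(\Sigma)=\min_\lambda\,(1,-\lambda)\Sigma(1,-\lambda)^\top\).

Fix a budget \(\mu\in(0,1)\). Suppose that the label indicators \(\xi_i\) are drawn without looking at the predictors or outcomes, and have mean \(\mu\) and pairwise correlation \(\eta\). After rescaling the tuning parameter, the influence function of Cluster-Robust PPI++ is
\begin{equation}\label{eq:if}
\phi=T+\sum_i(\xi_i/\mu-1)\,(1,-\lambda)D_i .
\end{equation}
Minimizing \(\E[\phi^2]\) over \(\lambda\) gives the variance formula of \citet{bh} in the form
\begin{equation}\label{eq:vpp}
V^{\mathrm{PP}}=1+\frac{1-\mu}{\mu}\,s(\Sigma_\eta).
\end{equation}
This is a minimum of affine functions of \(\eta\), so it is concave. On \([0,1]\) it is smallest under \emph{independent labeling} (\(\eta=0\)) or \emph{whole-cluster labeling} (\(\eta=1\)). Define
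\[
a=s(\Sigma_0),\quad b=s(\Sigma_1),\quad \Delta_0=\frac{1-\mu}{\mu}\,a,\quad \Delta_1=\frac{1-\mu}{\mu}\,b,\quad \Lambda=\log(1+\Delta_1).
\]
Since \(b\le1\), we have \(\mu\le e^{-\Lambda}\).

Our lower bounds concern the class \(\cP_m\) of all cluster distributions with fixed size \(m\ge2\) and moments \(\Sigma_0,\Sigma_1\), in which \(X_i\in\mathbb R^3\) and \(f(X_i)\) is the first coordinate. Whenever we use \(\cP_m\), we assume that \(\Sigma_{-1/(m-1)}\) is positive definite, as it is for large \(m\). We write
\[
a_m=s(\Sigma_{-1/(m-1)}),\qquad \Delta_{0,m}=\frac{1-\mu}{\mu}\,a_m .
\]
For fixed moments, \(\Delta_{0,m}\to\Delta_0\) as \(m\to\infty\). If \(\mu m\) is an integer, then \(1+\Delta_{0,m}\) is the value of \eqref{eq:vpp} under \emph{even labeling}, which takes a simple random sample of \(\mu m\) units from every cluster.

\subsection{Labeling procedures and their regret}\label{sec:regret}

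A \emph{Bernoulli design} is a distribution \(\nu\) on \([0,1]\) with mean at most \(\mu\). Each cluster draws \(p\sim\nu\) independently of its data, and each of its units is labeled independently with probability \(p\). These are the designs of \citet{bh}.

A \emph{labeling procedure} \(\pi\) is more general. It may depend on \(m,\Sigma_0\) and \(\Sigma_1\). It receives, free of charge, an independent pilot of \(G_0\) fully labeled clusters from \(P\), where \(G_0\) is any fixed number. In each cluster of the main study it then requests labels one at a time. Which label to request, and when to stop, may depend on the pilot, on \(X\), on an independent random seed \(\omega\), and on the labels already seen in that cluster. Let \(\cS\) be the final labeled set, \(K=|\cS|\), and \(O=(X,\omega,\cS,Y_\cS)\) the observed data. We require \(\E[K]\le\mu m\) under every \(P\in\cP_m\).

For a given pilot, the semiparametric efficiency bound for \(\theta^\star\) is
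\begin{equation}\label{eq:bound}
V_P(\pi)=\sup_{h\in L^2(P)}\Big\{2\,\E[Th]-\E\big[\E[h\mid O]^2\big]\Big\}.
\end{equation}
Indeed, a submodel with score \(h\) moves \(\theta^\star\) at rate \(\E[Th]/\kappa\) and has observed score \(\E[h\mid O]\). So \eqref{eq:bound} is the supremum of the Cram\'er--Rao bounds, and no regular estimator has smaller asymptotic variance \citep[Sections 25.3 and 25.5]{vdv}. If there is a pilot, \(V_P(\pi)\) denotes the average of \eqref{eq:bound} over it.

Taking \(h=T\) shows that \(V_P(\pi)\ge1\). If \(\phi\) is a function of \(O\) with \(\E[\phi\mid C]=T\), then \(\E[Th]=\E[\phi\,\E[h\mid O]]\), and hence
\begin{equation}\label{eq:unbiased}
V_P(\pi)\le\E[\phi^2].
\end{equation}
In particular, \eqref{eq:if} shows that \(V_P(\pi)\le V^{\mathrm{PP}}\) for the designs in Section~\ref{sec:ppi}.

The benchmark is the best Bernoulli design for the true distribution. The regret and the minimax regret are
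\[
\Reg_P(\pi)=\frac{V_P(\pi)}{\inf_\nu V_P(\nu)},\qquad R_m=\inf_\pi\,\sup_{P\in\cP_m}\Reg_P(\pi).
\]

\subsection{Worst-case variance}\label{sec:variance}

If only the largest variance over \(\cP_m\) matters, Cluster-Robust PPI++ leaves essentially nothing to gain.

\begin{proposition}[Minimax variance]\label{prop:variance}
There is a distribution \(Q\in\cP_m\), with Gaussian outcomes and predictions, such that \(V_Q(\pi)\ge1+\min\{\Delta_{0,m},\Delta_1\}\) for every labeling procedure \(\pi\).
\end{proposition}

When \(\mu m\) is an integer, Cluster-Robust PPI++ with even or whole-cluster labeling has exactly this variance for every \(P\in\cP_m\). Proposition~\ref{prop:variance} is a version of Theorem~2 of \citet{multippi} that allows sequential labeling. It leaves open what these designs lose on other distributions, which is what regret measures.

\subsection{Designs that use no moments}\label{sec:nopilot}

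For \(\tau\in[\mu,1]\), let \(L_\tau=1+\log(1/\tau)\). The \emph{Pareto design} \(\nu_\tau\) draws
\[
p=\begin{cases}\min\{1,\tau/U\}&\text{with probability }\mu/(\tau L_\tau),\\ 0&\text{otherwise,}\end{cases}
\]
where \(U\) is uniform on \((0,1)\). Its mean is \(\mu\), because \(\E[\min\{1,\tau/U\}]=\tau L_\tau\). Between \(\tau\) and \(1\), it spends the same share of the budget on each doubling of \(p\).

\begin{theorem}[Exact regret of a Bernoulli design]\label{thm:exact}
For every Bernoulli design \(\nu\),
\[
\sup_P\Reg_P(\nu)=\sup_{\mu\le t\le1}\frac{\mu}{t\,\nu([t,1])},
\]
where \(P\) ranges over cluster distributions with any sizes, predictors and moments. The smallest possible value is \(1+\log(1/\mu)\), and \(\nu_\mu\) is the only Bernoulli design that attains it.
\end{theorem}

Whole-cluster labeling thus has worst-case regret \(1/\mu\). Independent labeling and the beta designs simulated by \citet{bh} have no atom at \(1\), so their regret is unbounded.

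\begin{remark}
The proof of the upper bound does not use the form of \(T\). The design \(\nu_\mu\) is therefore within a factor \(1+\log(1/\mu)\) of the best Bernoulli design for all pathwise differentiable scalar estimands at once, including regression coefficients.
\end{remark}

\subsection{Designs that use the six moments}\label{sec:moments}

The distributions behind Theorem~\ref{thm:exact} have very large \(\Delta_0\) and useless predictions. Knowing the moments rules some of them out. The next two theorems determine how much this helps. Recall that \(M=\min\{\Delta_0,\Lambda\}\).

\begin{theorem}[Upper bound]\label{thm:upper}
Let \(\tau=\max\{\mu,\,1/(3+3\Delta_1)\}\). For every cluster distribution \(P\) with moments \(\Sigma_0,\Sigma_1\), with fixed or random cluster size,
\[
\Reg_P(\nu_\tau)\le1+\log(1/\tau)\le1+\Lambda+\log3 .
\]
One of independent labeling, whole-cluster labeling and \(\nu_\tau\), chosen from \(\mu\) and the moments alone, has regret at most \(1+2M\) for all such \(P\).
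\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Fix \(\mu,\Sigma_0,\Sigma_1\). As \(m\to\infty\), the worst-case regret over \(\cP_m\) tends to \(1+\Delta_0\) for independent labeling and to \(1+\Delta_1\) for whole-cluster labeling.
\item[(b)] For all fixed \(\mu,\Sigma_0,\Sigma_1\), we have \(\liminf_{m\to\infty}R_m\ge1+M/36\).
\item[(c)] For every \(\gamma\in(0,1)\) there is a constant \(\Delta_\gamma\), depending only on \(\gamma\), such that whenever \(\Delta_1\ge\Delta_\gamma\) and \(\mu m\ge1\),
\[
R_m\ge1+\gamma\,\big(\Delta_{0,m}^{-1/2}+\Lambda^{-1/2}\big)^{-2}.
\]
\end{enumerate}
\end{theorem}

Part (c) gives the leading constant in two regimes. Consider any sequence of problems with \(\Delta_1\to\infty\) and \(\mu m\ge1\). If \(\Lambda/\Delta_{0,m}\to0\), then \(R_m\sim\Lambda\), and the Pareto design achieves this. If \(\Delta_{0,m}/\Lambda\to0\) and \(\mu m\) is an integer, then \(R_m-1\sim\Delta_{0,m}\), and even labeling achieves this with the Cluster-Robust PPI++ estimator itself.

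The proof constructs, for each \(t\), a distribution with the prescribed moments in which any fraction \(t\) of a cluster's labels determines the others. Fewer labels are no more informative than in a Gaussian model. A procedure that competes with the benchmark must reach depth \(t\) in a share of the clusters proportional to \(\mu/t\). It cannot learn \(t\), so it must do this for all \(t\), and the cost adds up to a logarithm.

\subsection{Estimators and standard errors}\label{sec:est}

The efficiency bound of a Pareto design can be approached by power tuning with more control variates. The construction is the augmented inverse probability weighting of \citet{rrz}.

Let \(\nu\) have an atom at \(1\), and put \(I_g=\one\{p_g=1\}/\nu(\{1\})\) for cluster \(g\). Let \(u_1,u_2,\dots\) be bounded functions of \((X,\cS,Y_\cS)\) whose span is dense in \(L^2\) under every law, such as the indicators of a countable generating algebra. Define \(N_g\in\mathbb R^J\) by
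\[
N_{g,j}=u_j(O_g)-I_g\,\E[u_j(O_g)\mid C_g].
\]
The conditional expectation averages over the design only, so it can be computed whenever \(I_g\ne0\). Set
\[
\hat\theta_\lambda=\frac{\sum_g\big(I_g\sum_iY_{g,i}-\lambda^\top N_g\big)}{\sum_gI_gm_g},
\]
and let \(\hat\lambda\) be the minimum-norm least squares coefficient of \(I_g\sum_i(Y_{g,i}-\hat\theta_0)\) on \(N_g\).

\begin{proposition}[Approaching the bound]\label{prop:est}
For fixed \(P\) and \(J\), \(\kappa\sqrt G(\hat\theta_{\hat\lambda}-\theta^\star)\) converges in distribution to \(\cN(0,V_J)\) as \(G\to\infty\). The mean squared residual of the regression is consistent for \(V_J\), and \(V_J\downarrow V_P(\nu)\) as \(J\to\infty\).
\end{proposition}

\section{Applications}

\subsection{Uncorrelated units}

Suppose that \(\Sigma_0=\Sigma_1\), so that the six moments are those of independent units. Formula \eqref{eq:vpp} is then indifferent among all designs with mean \(\mu\), but regret is not. Take \(b=1/2\) and \(\mu=0.01\). For large clusters, both extreme designs have worst-case regret close to \(50.5\), while the Pareto design has regret at most \(5.61\). The Pareto design gives up nothing in return, since its efficiency bound never exceeds \(V^{\mathrm{PP}}\). For fixed \(b\), Theorems~\ref{thm:upper} and~\ref{thm:lower}(c) give \(R_m\sim\log(1/\mu)\) as \(\mu\to0\), uniformly over \(m\ge1/\mu\).

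\subsection{Strongly correlated units}

Suppose instead that \(\cov(D_i)=\Sigma_B+\Sigma_W\) and \(\cov(D_i,D_j)=\Sigma_B\) for \(i\ne j\), before rescaling, where \(\Sigma_B\) and \(\Sigma_W\) are fixed positive definite matrices. Let the budget be a fixed whole number \(\bar n=\mu m\) of labels per cluster, and let \(m\to\infty\). Then \(\Delta_1\to\infty\) and \(\Delta_{0,m}\to s(\Sigma_W)/(\bar n[\Sigma_B]_{1,1})\). By Theorem~\ref{thm:lower}(c) and the variance under even labeling,
\[
R_m\to1+\frac{s(\Sigma_W)}{\bar n\,[\Sigma_B]_{1,1}} .
\]
In this regime, Cluster-Robust PPI++ with even labeling is minimax for variance and asymptotically minimax for regret.

The television news data of \citet{bh} are strongly correlated. At \(\mu=0.05\), they report RMSEs of \(0.73\) under independent labeling and \(1.36\) under whole-cluster labeling, against about \(0.70\) when nearly all frames are labeled. These simulated values suggest \(\Delta_0\approx0.1\) and \(\Delta_1\approx3\), so little can be gained over independent labeling in that application.

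\section{Conclusion}

We bounded how far the labeling designs of Cluster-Robust PPI++ can be improved under arbitrary dependence within large clusters. In worst-case regret, the excess variance of whole-cluster labeling can be replaced by its logarithm, while that of independent labeling can be reduced only when it exceeds the order of this logarithm. Partially labeled clusters play a necessary role: without knowledge of the moments, the unique minimax Bernoulli design uses every labeling probability between \(\mu\) and \(1\).

The results have four limitations. First, the upper bounds compare with Bernoulli designs, and an oracle that selects units using their predictors could do better. Second, the lower bounds fix the pilot size before the distribution is chosen. They do not cover procedures that keep learning across clusters as \(G\to\infty\). Third, the distributions in Theorem~\ref{thm:lower} are artificial and real-valued. Theorem~\ref{thm:exact} needs only Gaussian linear mixed models, but we have not determined the minimax regret for binary outcomes. Finally, the convergence in Proposition~\ref{prop:est} is not uniform in \(P\), so realizing the gains in a finite sample requires a good model of the dependence.

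\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix\par}\end{center}

\section{Proofs for Bernoulli designs}

\subsection{Preliminaries}

Inner products and norms are those of \(L^2(P)\). Let \(O_t=(X,\cS,Y_\cS)\) be the data when units are labeled independently with probability \(t\), and define
\[
A_th=\E\big[\E[h\mid O_t]\,\big|\,C\big],\qquad A_\nu=\int A_t\,d\nu(t).
\]
Then \(\ip{g}{A_th}=\E\big[\E[g\mid O_t]\,\E[h\mid O_t]\big]\). So \(A_t\) is self-adjoint and positive semidefinite, with \(A_0=\E[\,\cdot\mid X]\) and \(A_1=I\). For \(s\le t\), one obtains \(O_s\) by discarding labels from \(O_t\) at random, so \(A_s\preceq A_t\). Write
\[
\cV_\nu(x)=\sup_h\,\{2\ip xh-\ip h{A_\nu h}\},
\]
so that \(V_P(\nu)=\cV_\nu(T)\). Since \(A_tA_0=A_0A_t=A_0\), the supremum splits over the ranges of \(A_0\) and \(I-A_0\):
\begin{equation}\label{eq:split}
V_P(\nu)=\|A_0T\|^2+\cV_\nu(T-A_0T).
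\end{equation}

For \(t\in[\mu,1]\), define
\[
c_m(t)=\min_{t\le t'\le1}\frac{t'}{\prob(\Bin(m,t')\ge tm)}\ge t .
\]
The design that takes \(p\) equal to the minimizing \(t'\) with probability \(\mu/t'\), and \(p=0\) otherwise, satisfies \(\prob(K\ge tm)=\mu/c_m(t)\). We call it the \emph{threshold design} for \(t\).

\begin{lemma}\label{lem:cm}
If \(\epsilon\in(0,1]\) and \(tm\ge54/\epsilon^3\), then \(c_m(t)\le(1+\epsilon)t\).
\end{lemma}
\begin{proof}
Let \(\delta=\epsilon/3\) and \(t'=\min\{1,(1+\delta)t\}\). The probability that \(\Bin(m,t')<tm\) is zero if \(t'=1\). Otherwise it is at most \((1+\delta)/(\delta^2tm)\le\delta\) by Chebyshev's inequality. Finally, \((1+\delta)/(1-\delta)\le1+3\delta\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Let \(c=\sup_{\mu\le t\le1}\mu/(t\,\nu([t,1]))\), and note that \(c\ge1\).

\emph{Upper bound.} Suppose that \(c<\infty\). Then
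\begin{equation}\label{eq:tail}
c\,\nu([t,1])\ge\min\{1,\mu/t\}\qquad\text{for all }t\in(0,1].
\end{equation}
By Markov's inequality, every Bernoulli design \(\nu'\) has \(\nu'([t,1])\le c\,\nu([t,1])\) for all \(t\in[0,1]\). Taking limits gives the same inequality for \((t,1]\). The function \(t\mapsto\ip h{A_th}\) is nonnegative and nondecreasing, so integrating over its level sets gives \(A_{\nu'}\preceq cA_\nu\). Hence \(V_P(\nu)\le c\,V_P(\nu')\).

\emph{Lower bound.} Fix \(t\in[\mu,1]\), take \(m\) large, and let \(k=\lceil tm\rceil\). Consider the linear mixed model
\[
mY_i=T+\sigma(X_i-\bar X)^\top\beta,
\]
where \(T\sim\cN(0,1)\) and \(\beta,X_1,\dots,X_m\sim\cN(0,I_{k-1})\) are independent and drawn afresh in each cluster. Then \(\sum_iY_i=T\).

Almost surely, any \(k\) of the \(X_i\) are affinely independent, so \(X\) and any \(k\) labels determine \(T\). Apply \eqref{eq:unbiased} to the threshold design with \(\phi=T\,\one\{K\ge k\}\,c_m(t)/\mu\). This gives \(\inf_{\nu'}V_P(\nu')\le c_m(t)/\mu\).

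If \(|S|<k\), the vectors \((X_i-\bar X)_{i\in S}\) are almost surely linearly independent. Given \(X\), the vector \(mY_S\) is then \(T\one\) plus \(\sigma\) times nondegenerate Gaussian noise. So \(\E[\E[T\mid X,Y_S]^2]\to0\) as \(\sigma\to\infty\), and \(\ip T{A_\nu T}\to\prob_\nu(K\ge tm)\). Taking \(h\) proportional to \(T\) shows that \(V_P(\nu)\ge1/\ip T{A_\nu T}\). Therefore
\[
\sup_P\Reg_P(\nu)\ge\frac{\mu}{c_m(t)\,\prob_\nu(K\ge tm)} .
\]
As \(m\to\infty\), \(c_m(t)\to t\) and \(K/m\) converges in distribution to \(\nu\). Thus \(\limsup_m\prob_\nu(K\ge tm)\le\nu([t,1])\), and \(\sup_P\Reg_P(\nu)\ge c\).

\emph{The minimizer.} Integrating \eqref{eq:tail} over \(t\) gives \(c\mu\ge\mu(1+\log(1/\mu))\). If \(c=1+\log(1/\mu)\), then \eqref{eq:tail} is an equality for almost every \(t\), and by left continuity for every \(t\in(0,1]\). These are the tails of \(\nu_\mu\). Conversely, \(\nu_\mu\) has this value of \(c\). \qed

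\subsection{Proof of Theorem~\ref{thm:upper}}

The design \(\nu_\tau\) uses no labeling probability in \((0,\tau)\), so comparing tails is not enough. The next lemma limits what a competitor can gain from those probabilities. Its proof uses the biased Fourier expansion \citep[Chapter 8]{odonnell}.

\begin{lemma}\label{lem:thin}
Let \(0\le t\le\tau\) and \(0<\tau<1\). For all \(g,h\in L^2(P)\),
\[
2\ip g{A_th}-\ip g{A_\tau g}\le\|A_th\|^2+\frac t\tau\ip h{A_th}.
\]
\end{lemma}
\begin{proof}
Let \(\zeta_i\) be the label indicators of \(O_\tau\). Obtain the indicators \(\xi_i\) of \(O_t\) by keeping each label independently with probability \(t/\tau\). Put \(u=\E[h\mid O_t]\) and \(v=\E[u\mid C,\zeta]\). The variable \(v\) is an average over subsets of the labels in \(O_\tau\), so it is a function of \(O_\tau\). Hence
\[
\ip g{A_th}=\E[gu]=\E[gv]=\E\big[\E[g\mid O_\tau]\,v\big],
\]
and the left side of the lemma is at most \(\E[v^2]\).

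If \(t=0\), then \(v=A_0h\) and we are done. Otherwise condition on \(C\) and expand \(u\) in an orthonormal basis:
\[
u=\sum_{S\subseteq\{1,\dots,m\}}\hat u_S(C)\prod_{i\in S}\frac{\xi_i-t}{\sqrt{t(1-t)}},\qquad \hat u_\emptyset=A_th .
\]
Since \(\E[\xi_i-t\mid\zeta_i]=(t/\tau)(\zeta_i-\tau)\),
\[
v=\sum_S\rho^{|S|/2}\,\hat u_S(C)\prod_{i\in S}\frac{\zeta_i-\tau}{\sqrt{\tau(1-\tau)}},\qquad \rho=\frac{t(1-\tau)}{\tau(1-t)}\le\frac t\tau .
\]
Thus \(\E[v^2]\le\|A_th\|^2+\rho\,\E[u^2]\), and \(\E[u^2]=\ip h{A_th}\).
\end{proof}

Let \(\bar A=\E[A_{\min\{1,\tau/U\}}]\), the average being over the uniform variable \(U\). Monotonicity gives \(\bar A\succeq(\tau/t)A_t\) for all \(t\in[\tau,1]\). In particular \(\tau I\preceq\bar A\preceq I\), so \(B=\bar A^{-1}-I\) is bounded and positive semidefinite.

\begin{lemma}\label{lem:pareto}
For \(\tau\in[\mu,1)\), every Bernoulli design \(\nu\) and every \(x\in L^2(P)\), we have \(\ip x{Bx}\le(\mu/\tau)\,\cV_\nu(x)\).
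\end{lemma}
\begin{proof}
We first show that for all \(h\) and all \(t\in[0,1]\),
\begin{equation}\label{eq:B}
\ip{A_th}{BA_th}\le\frac t\tau\ip h{A_th}.
\end{equation}
The left side equals \(\sup_g\{2\ip g{A_th}-\ip g{\bar Ag}\}-\|A_th\|^2\). For \(t\le\tau\), use \(\bar A\succeq A_\tau\) and Lemma~\ref{lem:thin}. For \(t\ge\tau\), use \(\bar A\succeq(\tau/t)A_t\) and
\[
2\ip g{A_th}-\frac\tau t\ip g{A_tg}\le\frac t\tau\ip h{A_th}.
\]

Now take \(h=Bx\). By the Cauchy--Schwarz inequality and \eqref{eq:B},
\[
\ip h{A_th}^2=\ip x{BA_th}^2\le\ip x{Bx}\,\frac t\tau\ip h{A_th}.
\]
So \(\ip h{A_th}\le(t/\tau)\ip x{Bx}\). Integrating gives \(\ip h{A_\nu h}\le(\mu/\tau)\ip x{Bx}\). The test function \((\tau/\mu)h\) then shows that \(\cV_\nu(x)\ge(\tau/\mu)\ip x{Bx}\).
\end{proof}

We now prove the theorem. If \(\tau=\mu\), the first claim follows from Theorem~\ref{thm:exact}, so suppose that \(\tau>\mu\). Let \(x=T-A_0T\), \(w=\|x\|^2\) and \(L=L_\tau\). The predictions are functions of \(X\), so \(w\le b\). Also
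\[
w\le b\le\mu+(1-\mu)b=\mu(1+\Delta_1)=\frac{\mu}{3\tau}<\frac13 .
\]
Since \(L\ge1+\log3>2\), it follows that
\[
\frac{\tau Lw}{\mu}\le\frac L3\le\frac23(L-1)\le(L-1)(1-w).
\]
On the range of \(I-A_0\), the operator \(A_{\nu_\tau}\) equals \(\mu\bar A/(\tau L)\). By \eqref{eq:split} and Lemma~\ref{lem:pareto}, every Bernoulli design \(\nu\) satisfies
\[
V_P(\nu_\tau)=1-w+\frac{\tau L}\mu\big(w+\ip x{Bx}\big)\le L(1-w)+L\,\cV_\nu(x)=L\,V_P(\nu).
\]

The two extreme designs have regret at most \(1+\Delta_0\) and \(1+\Delta_1\), by \eqref{eq:unbiased} and \(V_P\ge1\). If \(\Lambda\ge\log3\), then \(\Lambda+\log3\le2\Lambda\). If \(\Lambda<\log3\), then \(\Delta_1=e^\Lambda-1\le2\Lambda\). This proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:est}}

Let \(T_g\) be the value of \(T\) in cluster \(g\). Then
\[
\hat\theta_\lambda-\theta^\star=\frac{\sum_g(I_gT_g-\lambda^\top N_g)}{\sum_gI_gm_g}.
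\]
The \(N_g\) are bounded and i.i.d.\ with \(\E[N_g\mid C_g]=0\), and they lie almost surely in the range of their covariance matrix. By the law of large numbers, \(\hat\theta_0\) is consistent and \(\hat\lambda\) converges to a minimizer of \(\E[(I_gT_g-\lambda^\top N_g)^2]\). The mean squared residual converges to the minimum, which we call \(V_J\). The central limit theorem and Slutsky's lemma give the limiting distribution, and \(V_J\ge V_P(\nu)\) by \eqref{eq:unbiased}.

The atom at \(1\) makes \(A_\nu\) invertible. The function \(\phi^\star=\E[A_\nu^{-1}T\mid X,\cS,Y_\cS]\) has \(\E[\phi^\star\mid C]=T\) and \(\E[\phi^{\star2}]=V_P(\nu)\). The bounded linear map \(u\mapsto u-I_g\E[u\mid C_g]\) sends \(u_j\) to \(N_{g,j}\) and \(\phi^\star\) to \(\phi^\star-I_gT_g\). So \(\phi^\star-I_gT_g\) lies in the closed span of the \(N_{g,j}\), and \(V_J\downarrow V_P(\nu)\). \qed

\section{Proofs of the lower bounds for labeling procedures}

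\subsection{The reference distribution and the hard distributions}

Let \(\Pi=\one\one^\top/m\) and \(\Gamma(w,v)=\{w\Pi+v(I-\Pi)\}/m\). Under the reference distribution \(Q\), the pair \((Y,F)\in\mathbb R^m\times\mathbb R^m\) is centered Gaussian with covariance
\[
\frac1m\big\{\Sigma_1\otimes\Pi+\Sigma_{-1/(m-1)}\otimes(I-\Pi)\big\}.
\]
The predictors are \(X_i=(F_i,U_i,U_0)\), where \(U_0,\dots,U_m\) are i.i.d.\ uniform on \((0,1)\) and independent of \((Y,F)\). Because \(\Sigma_1+(m-1)\Sigma_{-1/(m-1)}=m\Sigma_0\), we have \(Q\in\cP_m\). Regressing \(Y\) on \(F\) in the ranges of \(\Pi\) and \(I-\Pi\) gives a matrix \(\Psi\) such that \(Y-\Psi F\sim\cN(0,\Gamma(b,a_m))\), independently of \(X\).

Fix \(t\in[\mu,1)\), \(k=\lceil tm\rceil\), \(w\in(0,b)\), \(v\in(0,a_m)\) and a large integer \(n\). The hard distributions keep the law of \(X\) and replace \(Y-\Psi F\) by a sum of two parts.

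\emph{A part that any \(k\) labels reveal.} Draw \(Z\sim\cN(0,\Gamma(w,v))\) independently of \(X\). Let \([Z]_n\) be \(Z\) with each coordinate rounded down to a multiple of \(1/n\) and clipped to \([-n,n]\). Choose a prime \(\ell>(2n^2+1)^m\), and encode the possible values of \([Z]_n\) as distinct elements of the field \(\mathbb F_\ell\). Draw a polynomial of degree at most \(k-1\) over \(\mathbb F_\ell\) whose constant term encodes \([Z]_n\) and whose other coefficients are independent and uniform. Let \(\varrho_i\in\{0,\dots,\ell-1\}\) be its value at \(i\), and set
\[
W_i=[Z_i]_n+\frac{\varrho_i}{n\ell}-e_i,
\]
where the constant \(e_i\) makes \(\E[W_i]=0\). This vector has three properties.
\begin{enumerate}
\item[(W1)] Any \(k\) coordinates determine \(W\). Indeed, \(W_i\) determines \(\varrho_i\), and \(k\) values determine the polynomial and hence \([Z]_n\).
\item[(W2)] If \(|S|<k\), then \(\varrho_S\) is independent of \((X,Z)\). By interpolation, it is uniform whatever the constant term.
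\item[(W3)] \(\E\|W-Z\|^2\to0\) as \(n\to\infty\).
\end{enumerate}

\emph{A part that the predictors reveal.} By (W3), the matrix \(\Omega_n=\Gamma(b,a_m)-\cov(W)\) converges to \(\Omega=\Gamma(b-w,a_m-v)\), so it is positive definite for large \(n\). Given a \emph{key} \(\chi\in[0,1)^{n\times m}\), define
\[
\widetilde Z_i=\Phi^{-1}\big((U_i+\chi_{\lceil nU_0\rceil,\,i})\bmod1\big),\qquad Y=\Psi F+\Omega_n^{1/2}\widetilde Z+W,
\]
where \(\Phi\) is the standard normal distribution function. Call the resulting distribution \(P_{n,\chi}\).

For each key, \(\widetilde Z\) is a function of \(X\), is standard normal, and is independent of \((F,W)\). So \((Y,F)\) has the same mean and covariance as under \(Q\), and \(P_{n,\chi}\in\cP_m\). The key serves to hide \(t\) and \(w\) from the labeling procedure.

\begin{lemma}\label{lem:tv}
Draw \(\chi\) uniformly, and then draw \(G_0+1\) independent clusters from \(P_{n,\chi}\). As \(n\to\infty\), their joint law converges to \(Q^{\otimes(G_0+1)}\) in total variation.
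\end{lemma}
\begin{proof}
With probability at least \(1-(G_0+1)^2/n\), the clusters use distinct rows of the key. On that event, given all their predictors and vectors \(W\), their vectors \(\widetilde Z\) are independent and standard normal. It therefore suffices to treat one cluster in which \(\widetilde Z\) is independent of \((X,Z,W)\).

Given \((X,Z,W)\), the vector \(Y-\Psi F\) then has law \(\cN(W,\Omega_n)\). Its total variation distance from \(\cN(Z,\Omega)\) tends to zero in probability by (W3), and hence in mean. Averaging \(\cN(Z,\Omega)\) over \(Z\) gives \(\cN(0,\Gamma(b,a_m))\), which is the law under \(Q\).
\end{proof}

\subsection{A constraint on every labeling procedure}

For \(x\in[0,1]\), define
\[
\psi_{t,w,v}(x)=\begin{cases}\dfrac{x}{wx+v(1-x)}&\text{if }x<t,\\[6pt] 1/w&\text{if }x\ge t,\end{cases}
\qquad\text{and}\qquad\psi_{t,w}=\psi_{t,w,a_m}.
\]
These functions take values in \([0,1/w]\).

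\begin{lemma}\label{lem:info}
Let \(H=\sum_iZ_i\). Under \(P_{n,\chi}\), for any labeling procedure and any fixed pilot,
\[
\E\big[\E[H\mid O]^2\big]\le w^2\,\E[\psi_{t,w,v}(K/m)].
\]
\end{lemma}
\begin{proof}
We have \(\var(H)=w\). Let \(S\) have size \(j\) with \(0<j<k\). By symmetry and normality, \(\E[H\mid Z_S]\) is a multiple of \(\sum_{i\in S}Z_i\). The contrast \((m/j)\sum_{i\in S}Z_i-H\) is independent of \(H\) and has variance \(v(m-j)/j\). Hence
\[
\var(H\mid Z_S)=w-\frac{w^2}{w+v(m-j)/j}=w-w^2\psi_{t,w,v}(j/m).
\]
The outer equality also holds for \(j=0\).

The event \(\{\cS=S\}\) is determined by \((X,\omega,Y_S)\): run the procedure until it stops or requests a label outside \(S\). On this event, \(\E[H\mid O]\) is also a function of \((X,\omega,Y_S)\). These variables are in turn functions of \((X,\omega,Z_S,\varrho_S)\). For \(|S|<k\), (W2) shows that the Gaussian residual \(H-\E[H\mid Z_S]\) is independent of \((X,\omega,Z_S,\varrho_S)\). Therefore
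\[
\E\big[(H-\E[H\mid O])^2\,\one\{\cS=S\}\big]\ge\prob(\cS=S)\,\big\{w-w^2\psi_{t,w,v}(|S|/m)\big\}.
\]
For \(|S|\ge k\) the right side is zero, so the inequality holds for all \(S\). Summing over \(S\) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that a labeling procedure \(\pi\) has regret at most \(R<\infty\) on \(\cP_m\). Let \(q=K/m\) be the fraction of a cluster that it labels when the pilot and the cluster are drawn from \(Q\). Then \(\E[q]\le\mu\), and for all \(t\in[\mu,1)\) and \(w\in(0,b]\),
\begin{equation}\label{eq:key}
1-w+\frac1{\E[\psi_{t,w}(q)]}\le R\Big(1-w+\frac{w\,c_m(t)}\mu\Big).
\end{equation}
\end{lemma}
\begin{proof}
The budget gives \(\E[q]\le\mu\). Take \(w<b\), \(v<a_m\) and \(P=P_{n,\chi}\). Write \(T=T_X+T_W\), where \(T_W=\sum_iW_i\) is independent of \(X\) and \(T_X\) is a function of \(X\). By (W3), both \(w_n=\E[T_W^2]\) and \(w_n'=\E[T_WH]\) tend to \(w\). Neither depends on the key.

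By (W1), \(\phi=T_X+T_W\one\{K\ge k\}\,c_m(t)/\mu\) is a function of the observed data. Under the threshold design, \(\E[\phi\mid C]=T\). So \eqref{eq:unbiased} gives
\[
\inf_\nu V_P(\nu)\le1-w_n+w_nc_m(t)/\mu .
\]

For \(\pi\), take \(h=T_X+c\,\E[H\mid C]\) in \eqref{eq:bound}, with \(c\in\mathbb R\). Then \(\E[Th]=1-w_n+cw_n'\). The seed is independent of \((C,H)\), so \(\E[h\mid O]=T_X+c\,\E[H\mid O]\). The two terms are orthogonal because \(\E[T_XH]=0\). Applying Lemma~\ref{lem:info} and averaging over the pilot, we obtain
\[
1-w_n+2cw_n'-c^2w^2\,\E_{P_{n,\chi}}[\psi_{t,w,v}(K/m)]\le V_P(\pi)\le R\Big(1-w_n+\frac{w_nc_m(t)}\mu\Big).
\]
Average the two outer expressions over a uniform key, and let \(n\to\infty\). Since \(K\) is a function of the seed and of \(G_0+1\) clusters, Lemma~\ref{lem:tv} shows that the averaged expectation tends to \(\E[\psi_{t,w,v}(q)]\). Maximizing over \(c\) gives \eqref{eq:key} with \(v\) in place of \(a_m\). By bounded convergence we may let \(v\uparrow a_m\), and also \(w\uparrow b\).
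\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}

Under \(Q\), take \(W=Z=Y-\Psi F\), \(w=b\) and \(v=a_m\). The proof of Lemma~\ref{lem:info} now applies to every set \(S\), with no shares and no threshold. The same test functions as in Lemma~\ref{lem:key} give
\[
V_Q(\pi)\ge1-b+\frac1{\E[g(q)]},\qquad g(x)=\frac{x}{bx+a_m(1-x)} .
\]
If \(a_m\le b\), then \(g\) is concave and increasing, so \(\E[g(q)]\le g(\mu)\) and \(V_Q(\pi)\ge1+\Delta_{0,m}\). If \(a_m>b\), then \(g(x)\le x/b\), so \(V_Q(\pi)\ge1-b+b/\mu=1+\Delta_1\). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Lemma~\ref{lem:key} in two ways. Two thresholds suffice when \(M\) is small, and a continuum of thresholds produces the logarithm.

\begin{lemma}\label{lem:two}
Fix \(\mu,\Sigma_0,\Sigma_1\), and let \(\Delta=\min\{\Delta_0,\Delta_1\}\). Then
\[
\liminf_{m\to\infty}R_m\ge1+\frac{\Delta}{12(1+\Delta)} .
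\]
\end{lemma}
\begin{proof}
Let \(\pi\), \(R\) and \(q\) be as in Lemma~\ref{lem:key}, and take \(w=\min\{a_m,b\}\). Put \(\Delta^{(m)}=w(1-\mu)/\mu\), which tends to \(\Delta\). Since \(w\le a_m\),
\[
w\psi_{t,w}(x)\le x+(1-x)\one\{x\ge t\}.
\]
Let \(z_1=1-\mu\), \(z_2=z_1/2\) and \(t_j=1/(1+z_j)\), so that \(\mu\le t_1<t_2<1\). If \(x\ge t_j\), then \(1-x\le z_jx\). Define \(\beta\in[0,1]\) by \(\beta\mu=\E[q\,\one\{q\ge t_2\}]\). Then
\[
w\,\E[\psi_{t_2,w}(q)]\le\mu(1+\beta z_2),\qquad w\,\E[\psi_{t_1,w}(q)]\le\mu\{1+(1-\beta/2)z_1\}.
\]
Because \(\min\{\beta,1-\beta/2\}\le2/3\), one of the pairs \((t,z)=(t_j,z_j)\) has \(w\,\E[\psi_{t,w}(q)]\le\mu(1+2z/3)\). For this pair,
\[
\frac1{\E[\psi_{t,w}(q)]}-\frac{wt}\mu\ge\frac w\mu\cdot\frac z{(3+2z)(1+z)}\ge\frac{\Delta^{(m)}}{12}.
\]
The last step holds because the denominator is at most \(10\) for \(z_1\) and at most \(6\) for \(z_2\). Also \(1-w+wt/\mu\le1+\Delta^{(m)}\). So \eqref{eq:key} gives
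\[
R\ge\min_{j=1,2}\frac{t_j}{c_m(t_j)}\cdot\Big(1+\frac{\Delta^{(m)}}{12(1+\Delta^{(m)})}\Big),
\]
and the first factor tends to \(1\) by Lemma~\ref{lem:cm}.
\end{proof}

\begin{lemma}\label{lem:many}
Suppose that \(R_m<1+r\) with \(0<r\le\Delta_1\). Let \(\alpha>0\), \(\epsilon\in(0,1]\) and \(t_0\le u<1\) satisfy \(t_0\ge\max\{1,\alpha\}e^{-\Lambda}\) and \(t_0m\ge54/\epsilon^3\). Then
\begin{equation}\label{eq:many}
\frac{\alpha}{(1+\epsilon)(1+\alpha)}\le\frac{\alpha r}{(1-u)\Delta_{0,m}}+\frac{1+r}{1+\log(u/t_0)} .
\end{equation}
\end{lemma}
\begin{proof}
Take a procedure with regret at most \(1+r\), and note that \(t_0\ge\mu\). For \(t\in[t_0,u]\), choose
\[
w=\frac{\alpha r}{1+r}\cdot\frac\mu t\le\frac{\alpha\Delta_1e^{-\Lambda}\mu}{t_0}\le\mu\Delta_1\le b .
\]
By \eqref{eq:key} and Lemma~\ref{lem:cm},
\[
\frac1{\E[\psi_{t,w}(q)]}\le r(1-w)+(1+\epsilon)\alpha r\le(1+\epsilon)(1+\alpha)r .
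\]
For \(x<t\) we have \(\psi_{t,w}(x)\le x/\{a_m(1-u)\}\). Since \(\mu/a_m\le1/\Delta_{0,m}\), this gives
\[
\E[\psi_{t,w}(q)]\le\frac{\prob(q\ge t)}w+\frac1{(1-u)\Delta_{0,m}} .
\]
Combining the last two displays,
\[
\prob(q\ge t)\ge\frac\mu t\cdot\frac d{1+r},\qquad d=\frac{\alpha}{(1+\epsilon)(1+\alpha)}-\frac{\alpha r}{(1-u)\Delta_{0,m}} .
\]
The law of \(q\) does not depend on \(t\) or \(w\). Therefore
\[
\mu\ge\E[q]\ge t_0\,\prob(q\ge t_0)+\int_{t_0}^u\prob(q\ge t)\,dt\ge\frac{\mu d}{1+r}\big(1+\log(u/t_0)\big),
\]
which is \eqref{eq:many}.
\end{proof}

\emph{Part (a).} The upper bounds were shown in the proof of Theorem~\ref{thm:upper}. For whole-cluster labeling, take \(t=\mu\) and \(w=b\) in \eqref{eq:key}. The left side is \(1+\Delta_1\), and the factor multiplying \(R\) tends to \(1\).

For independent labeling, \(q\to\mu\) in probability. For fixed \(t\in(\mu,1)\) and \(w\), the left side of \eqref{eq:key} therefore tends to \(1+\Delta_0\), and the factor multiplying \(R\) tends to \(1-w+wt/\mu\). Now let \(w\downarrow0\).

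\emph{Part (b).} Since \(\Delta_1\ge\Lambda\), Lemma~\ref{lem:two} gives \(\liminf_mR_m\ge1+M/\{12(1+M)\}\). This settles the case \(M\le2\).

Let \(M>2\), and suppose that \(R_m<1+M/36\) for infinitely many \(m\). Apply Lemma~\ref{lem:many} with \(r=M/36\), \(\alpha=1\), \(u=2/3\) and \(t_0=e^{-\Lambda}\). Let \(m\to\infty\) along this sequence, and then let \(\epsilon\downarrow0\). As \(1+\log(2/3)>0.59\), we obtain
\[
\frac12\le\frac1{12}+\frac{1+M/36}{M+0.59}\le\frac1{12}+\frac{1+1/18}{2.59}<\frac12,
\]
a contradiction.

\emph{Part (c).} Write \(M'=(\Delta_{0,m}^{-1/2}+\Lambda^{-1/2})^{-2}\), so that \(M'\le\Lambda\le\Delta_1\). If the claim fails for some \(\gamma\), there is a sequence of problems with \(\Lambda\to\infty\), \(\mu m\ge1\) and \(R_m<1+\gamma M'\). The numbers \(\sqrt{M'/\Lambda}\) and \(\sqrt{M'/\Delta_{0,m}}\) sum to \(1\). Along a subsequence they converge to some \(y\) and \(1-y\) in \([0,1]\).

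Fix \(\alpha\), \(\epsilon\) and \(u\), and take \(t_0=\max\{\alpha,54/\epsilon^3\}\,e^{-\Lambda}\). Since \(e^{-\Lambda}m\ge\mu m\ge1\), Lemma~\ref{lem:many} eventually applies with \(r=\gamma M'\). Moreover \(1+\log(u/t_0)=\Lambda+O(1)\). Passing to the limit in \eqref{eq:many}, and then letting \(\epsilon\downarrow0\) and \(u\downarrow0\), gives
\[
1\le\gamma\,(1+\alpha)\big\{(1-y)^2+y^2/\alpha\big\}\qquad\text{for every }\alpha>0 .
\]
The infimum of the right side over \(\alpha\) is \(\gamma\{(1-y)+y\}^2=\gamma<1\), a contradiction. \qed

\end{document}
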